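# Partial Means without Smoothness in the Generated Regressors: Unrestricted Selection and the Cost of Endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theory for control variable estimators differentiates the outcome regression in the generated regressor, and so restricts the dependence between the unobservables of the two equations. This paper removes that restriction and finds the exact cost. The model has a bounded nonseparable outcome, $d$ continuous treatments and $d$ instruments. The first stage is additive and $s$-Hölder with $s\ge1+d/2$, has a bounded error with bounded density, and satisfies a large-support condition. Given the control variable, the potential outcome distribution is $\beta$-Hölder in the dose and only measurable in the control. The minimax rate for the distribution function at a fixed dose is
$$n^{-\beta/(2\beta+d)}+n^{-(\kappa-1)/(2\kappa)},\qquad \kappa=\max\{s,\beta+1\}.$$
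Thus estimating the control does not slow convergence when there are two or more treatments. With one treatment it does so exactly when $s<2\beta+1$, and it can cost a full dimension. The optimal estimator integrates a reduced-form regression against the Jacobian determinant of the first stage. The same rate holds for a smoothly trimmed distribution when the first stage is nonseparable and $s>d+2$. For the additive first stage we also give confidence intervals under undersmoothing conditions.

## 1 Introduction

This paper determines how well the effects of endogenous continuous treatments can be estimated when selection is not assumed to be smooth. Consider the triangular model
$$Y=\phi(T,\epsilon),\qquad T=g(Z)+V,\qquad (\epsilon,V)\perp Z, \tag{1}$$
where the treatments $T$, the instruments $Z$ and the control variable $V$ lie in $\mathbb R^d$. The distribution of the potential outcome $Y(t)=\phi(t,\epsilon)$ is the partial mean
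$$F_{Y(t)}(y)=\mathbb E\big[F_{Y|TV}(y|t,V)\big]. \tag{2}$$

Lee (2018) estimates (2) by generating $\hat V$, regressing on $(T,\hat V)$, and averaging. In her expansion $\hat V$ acts both as a regressor and as an argument, and both contributions contain $\nabla_vF_{Y|TV}$. For triangular models she concludes that the first step contributes at order $n^{-1/2}$ and is negligible.

This derivative describes how the law of $\epsilon$ changes with $V$. Identification does not require it, and smoothness of $\phi$ in the dose does not imply that it exists. It can fail, for instance, when outcomes depend on a latent type determined by thresholds in $V$. We ask what can be estimated without it, and when the generated regressor is costless.

Our main result answers both questions for first stages of smoothness $s\ge1+d/2$, under the boundedness and support conditions of Section 2. Let $\beta$ be the smoothness in the dose and $\gamma\in[0,1]$ the smoothness in the control, where $\gamma=0$ imposes nothing. The minimax rate is
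$$r_n=\max\Big\{n^{-\frac{\beta}{2\beta+d}},\ n^{-\frac{\kappa-1+\gamma}{2\kappa}}\Big\},\qquad \kappa=\max\{s,\ \beta+1-\gamma\}. \tag{3}$$
The first term is the oracle rate, which applies when $g$ is known. It is attainable if and only if
$$d\ge2,\qquad\text{or}\qquad \gamma\ge\tfrac12,\qquad\text{or}\qquad s\ge(1-\gamma)(2\beta+1). \tag{4}$$

A single treatment is therefore the exceptional case. With $\beta=s=2$ and $\gamma=0$, its best rate is $n^{-1/3}$, against the oracle's $n^{-2/5}$. Estimation is then as slow as with two treatments.

The estimator never regresses on $\hat V$. As the instruments range over their support, each unit's dose covers a neighborhood of $t$ once, counting orientation. Weighting by $\det Dg(z)$ thus gives every unit the same total weight, however its outcomes depend on $V$. The map $g$ need not be invertible.

The role of dimension two has a simple explanation. With dose bandwidth $h$, the reduced form has slope at most of order $1/h$. An integration by parts bounds the effect of the first step by $n^{-1/2}/h$, which is the noise level of a two-dimensional kernel estimator. Our lower bound shows that the resulting loss is unavoidable. A ripple of height $n^{-1/2}$ in the first stage, combined with oscillating selection, can imitate a treatment effect.

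Section 2 gives the model and the estimator, and Section 3 gives the rates. Section 4 treats nonseparable first stages. Section 5 treats inference, and Section 6 concludes. All proofs are collected in the Appendix.

### 1.1 Related Literature

Partial means were analyzed by Newey (1994). Control variable estimation in triangular models was developed by Newey, Powell and Vella (1999), Blundell and Powell (2003) and Imbens and Newey (2009). The effect of a generated regressor is characterized by Mammen, Rothe and Schienle (2012, 2016), Hahn and Ridder (2013) and Lee (2018). These analyses use smoothness of the second-stage regression in the generated regressor.

Chernozhukov et al. (2020) estimate structural distributions in semiparametric specifications. More recently, Wu et al. (2026) study bias corrections for regressions on estimated covariates, and Sunada (2026) obtains the one-dimensional rate for an additively separable outcome equation. We know of no published rate, upper or lower, for the cost of an estimated control in (1) when selection is only measurable.

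Several ingredients of our construction are known. For one treatment, the weighting identity is closely related to that of Kasy (2014). His claim for unrestricted first-stage heterogeneity was corrected by Hoderlein et al. (2017); here each treatment has a scalar first-stage error. Integrating over the support of an instrument also underlies special regressor methods (Lewbel, 2007). The integration by parts follows the average derivative literature (Powell, Stock and Stoker, 1989), and estimating different factors on different subsamples follows Newey and Robins (2018). The oracle lower bound is the argument of Stone (1980).

Our contributions are the Jacobian estimator, its analysis without smoothness in $V$, and the matching lower bound.

## 2 Setup and Estimation

We observe $n$ independent copies of $(Y,T,Z)$ from (1). The function $\phi$ is measurable with values in $[0,1]$, and $\epsilon$ takes values in a Polish space. Fix a dose $t$, a constant $L$, and $\beta>0$, $s\ge1$, $\gamma\in[0,1]$.

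The Hölder norm $\|\cdot\|_{\mathcal H^\alpha}$ bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constant of the highest ones, with exponent $\alpha-\lceil\alpha\rceil+1$. Thus $\mathcal H^1$ consists of bounded Lipschitz functions.

**Assumption 1 (First stage).**

(i) $Z$ has a density on $\mathcal Z=[0,1]^d$ with values in $[1/L,L]$.

(ii) $\|g\|_{\mathcal H^s}\le L$.

(iii) $\mathbb EV=0$, $|V|\le L$, and $V$ has a density $f_V\le L$ that vanishes off its support $\mathcal V$.

Both densities are unknown and may be discontinuous.

**Assumption 2 (Large support).** For every $v\in\mathcal V$, we have $|g(z)+v-t|\ge1/L$ for $z\in\partial\mathcal Z$, and the Brouwer degree $\deg(g,\mathcal Z,t-v)$ equals one.

A sufficient condition is that $g_j(z)+v_j\le t_j-1/L$ when $z_j=0$ and $g_j(z)+v_j\ge t_j+1/L$ when $z_j=1$, for every $j$ and $v\in\mathcal V$. In words, each instrument can move its own treatment across the target for everyone. A linear homotopy to $z-(\frac12,\dots,\frac12)$ then shows that the degree is one.

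Define a finite measure on $[0,1]$ by
$$Q(x,v)=f_V(v)\Pr(Y(x)\in\cdot\mid V=v).$$

**Assumption 3 (Outcome).**

(i) For all $y$ and $v$, the function $x\mapsto\Pr(Y(x)\le y\mid V=v)$ has $\mathcal H^\beta$ norm at most $L$.

(ii) $\|Q(x,v)-Q(x,v')\|_{\rm TV}\le2L|v-v'|^\gamma$ for all $x,v,v'\in\mathbb R^d$.

When $\gamma=0$, part (ii) follows from $f_V\le L$. Let $\mathcal P(\beta,s,\gamma)$ be the set of models satisfying Assumptions 1–3.

The change-of-variables formula of degree theory (Fonseca and Gangbo, 1995) states that
$$\int_{\mathcal Z}\Phi(g(z))\det Dg(z)\,dz=\int\Phi(r)\deg(g,\mathcal Z,r)\,dr \tag{5}$$
for continuously differentiable $g$ and bounded measurable $\Phi$ vanishing near $g(\partial\mathcal Z)$.

Let $K$ be an infinitely differentiable kernel supported in the unit ball. It integrates to one and has vanishing moments of orders $1,\dots,\lceil\max\{\beta,s\}\rceil$. Write $K_h=h^{-d}K(\cdot/h)$ and
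$$R_i(y)=K_h(T_i-t)\mathbf 1\{Y_i\le y\}.$$
For small $h$, apply (5) for each value of $(\epsilon,V)$ and take expectations. This gives
$$\int_{\mathcal Z}\mathbb E[R_i(y)\mid Z_i=z]\,\det Dg(z)\,dz=\int K_h(x-t)F_{Y(x)}(y)\,dx. \tag{6}$$
The left side involves only regressions on observed instruments.

To estimate it, split the sample into folds $I_0,\dots,I_d$ of size $\lfloor n/(d+1)\rfloor$. Partition $\mathcal Z$ into cubes of side $\ell$, where $n\ell^d\asymp(\log n)^2$. Within each fold and cube, use least squares on polynomials of degree $\lceil s\rceil-1$, with a generalized inverse if needed. Write the fit to responses $U_i$ in fold $I$ as $\sum_{i\in I}w_i(z)U_i$, with $w_i=0$ outside $\mathcal Z$.

**Step 1 (First stage).** Estimate coordinate $j$ of $g$ from fold $j$:
$$\hat g_j=K_b*\sum_{l\in I_j}w_lT_{lj}.$$

**Step 2 (Reduced form).** Set $\hat\psi_y=\sum_{i\in I_0}w_iR_i(y)$.

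**Step 3 (Integration).** Set
$$\hat F(y)=\int_{\mathcal Z}\hat\psi_y(z)\det D\hat g(z)\,dz.$$

In statements about risk, estimators are truncated to $[0,1]$.

## 3 Asymptotic Results

Define the minimax risk
$$\mathcal R_n=\inf_{\tilde F}\ \sup_{\mathcal P(\beta,s,\gamma)}\mathbb E\sup_y|\tilde F(y)-F_{Y(t)}(y)|.$$
Constants may depend on the fixed parameters and the kernel, but not on $n$ or the model. All lower bounds require $L$ to be a sufficiently large constant.

### 3.1 Observable regressors

**Theorem 1 (Oracle rate).** *Let $s\ge1+d/2$. If $g$ is revealed to the statistician, the minimax risk is of order $n^{-\beta/(2\beta+d)}$ for every $\gamma\in[0,1]$.*

Smoothness in the control therefore has no effect on the rate when the first stage is known.

### 3.2 Generated regressors

**Theorem 2 (Risk bound).** *Let $s\ge1+d/2$. Suppose $h,b\to0$, $nb^{d+2}\ge1$, and $nh^d\ge n^c$ for some $c>0$. For large $n$, uniformly over $\mathcal P(\beta,s,\gamma)$,*
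$$\mathbb E\sup_y|\hat F(y)-F_{Y(t)}(y)|\le C\Big\{h^\beta+(nh^d)^{-1/2}+\frac{b^s+n^{-1/2}}{\max\{h,b\}^{1-\gamma}}\Big\}.$$

**Theorem 3 (Minimax rate).** *Let $s\ge1+d/2$. Then $\mathcal R_n\asymp r_n$, with $r_n$ given by (3). The estimator $\hat F$ attains this rate with $h=r_n^{1/\beta}$ and $b=n^{-1/(2s)}$. The oracle rate is attainable if and only if (4) holds.*

There are no logarithmic factors. For one treatment, $\gamma=0$ and $s\ge3/2$, the theorem gives three regimes.

| First-stage smoothness | Minimax rate |
|---|---|
| $s\le\beta+1$ | $n^{-\beta/(2\beta+2)}$ |
| $\beta+1\le s\le2\beta+1$ | $n^{-(s-1)/(2s)}$ |
| $s\ge2\beta+1$ | $n^{-\beta/(2\beta+1)}$ |

In the first regime, additional smoothness of the first stage does not improve the rate. These results do not conflict with Lee's conclusion that the first step is negligible, since her assumptions include differentiability in the control.

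**Remark (Average structural function).** Theorems 1–3 also hold for $\mathbb E[Y(t)]$, with $Y_i$ in place of $\mathbf 1\{Y_i\le y\}$. Assumption 3(i) is then needed only for $m(x,v)=\mathbb E[Y(x)\mid V=v]$, and Assumption 3(ii) only for $f_V(v)m(x,v)$. We call this the *mean version* of the model. For $\gamma=0$ it covers every model satisfying Assumptions 1 and 2 in which the individual response curves lie in a fixed $\beta$-Hölder ball. The lower bounds are proved with such curves.

For a single treatment, the first regime extends down to Lipschitz first stages.

**Theorem 4 (Lipschitz first stage).** *In the mean version with $d=1$, $s=1$ and $\gamma=0$, the minimax rate for $\mathbb E[Y(t)]$ is $n^{-\beta/(2\beta+2)}$. It is attained by $\int(K_b*\hat\psi)\,\hat g'$ with $h=n^{-1/(2\beta+2)}$ and $b=(h/n)^{1/3}$.*

## 4 Example: Control Variables in Nonseparable First Stages

Following Imbens and Newey (2009), let $T_j=G_j(Z,V_j)$. Here $G_j(z,\cdot)$ is strictly increasing, each $V_j$ is uniform on $(0,1)$, and $(\epsilon,V)\perp Z$. Then
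$$V_j=P_j(T_j,Z),\qquad P_j(x,z)=\Pr(T_j\le x\mid Z=z).$$

As in Lee (2018), we consider a subpopulation on a common support, although our trimming is smooth and fixed in advance. Let $\mathcal V^*=\prod_j\mathcal V_j^*$ be a compact box in $(0,1)^d$. Let $\pi:\mathbb R^d\to[0,1]$ be a known, nonzero, infinitely differentiable function supported in its interior. The target is
$$F^\pi_{Y(t)}(y)=\mathbb E\big[\mathbf 1\{Y(t)\le y\}\pi(V)\big].$$
It gives the bounds $F^\pi_{Y(t)}\le F_{Y(t)}\le F^\pi_{Y(t)}+1-F^\pi_{Y(t)}(1)$.

**Assumption 4.**

(i) Assumptions 1(i) and 3(i) hold, and $f_V\le L$.

(ii) $\|P_j\|_{\mathcal H^s}\le L$ on $\mathbb R\times\mathcal Z$, and $\partial_xP_j\ge1/L$ wherever $P_j\in\mathcal V_j^*$.

(iii) For $v\in\mathcal V^*$, we have $|G(z,v)-t|\ge1/L$ on $\partial\mathcal Z$ and $\deg(G(\cdot,v),\mathcal Z,t)=1$.

Obtain $\hat P_j$ by convolving $\sum_{l\in I_j}w_l(z)\mathbf 1\{T_{lj}\le x\}$ in $(x,z)$ with a $(d+1)$-dimensional kernel of the same type as $K$ and bandwidth $b$. Define
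$$\hat W(x,z)=\pi\big(\hat P_1(x_1,z),\dots,\hat P_d(x_d,z)\big)\,\det\Big[-\frac{\nabla_z\hat P_j(x_j,z)}{\partial_x\hat P_j(x_j,z)}\Big]_{j=1}^d.$$
Set $\hat W=0$ if $z\notin[b,1-b]^d$ or a denominator vanishes. With $a_i=\int w_i$, the estimator is
$$\hat F^\pi(y)=\sum_{i\in I_0}a_i\hat W(T_i,Z_i)R_i(y).$$

**Theorem 5 (Nonseparable first stage).** *Let $s>d+2$. Under Assumption 4, the minimax rate for $F^\pi_{Y(t)}$ in the supremum norm is $r_n$ with $\gamma=0$. The estimator $\hat F^\pi$ attains it with the bandwidths of Theorem 3.*

## 5 Inference for the Treatment Effects

Return to model (1). The untruncated estimator $\hat F(y)$ is affine in each $R_i(y)$, $i\in I_0$, and in each $T_{lj}$, $l\in I_j$. Let $\hat A_i$ and $\hat c_l(y)$ be the corresponding partial derivatives. Let $\hat\omega_j^2$ be the mean squared residual of the cube-by-cube regression of $T_{lj}$ in fold $j$. Put
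$$\hat\sigma^2(y)=\sum_{i\in I_0}\hat A_i^2R_i(y)^2+\sum_{j=1}^d\hat\omega_j^2\sum_{l\in I_j}\hat c_l(y)^2.$$

**Theorem 6 (Expansion and confidence intervals).** *Suppose the conditions of Theorem 2 hold, $nb^{d+2}\to\infty$, and $\sqrt{nh^d}\,(h^\beta+b^s/h)\to0$. The following hold along every sequence of models in $\mathcal P(\beta,s,\gamma)$.*

*(i) Uniformly in $y$,*
$$\hat F(y)-F_{Y(t)}(y)=\sum_{i\in I_0}\bar A_i\big\{R_i(y)-\mathbb E[R_i(y)|Z_i]\big\}+\sum_{j=1}^d\sum_{l\in I_j}\bar c_l(y)V_{lj}+o_p\big((nh^d)^{-1/2}\big).$$
*The coefficients, given in (E.1), depend on the data only through the instruments. The second sum is $O_p(n^{-1/2}\max\{h,b\}^{\gamma-1})$.*

*(ii) For fixed $y$ with $F_{Y(t)}(y)$ bounded away from zero,*
$$\{\hat F(y)-F_{Y(t)}(y)\}/\hat\sigma(y)\Longrightarrow\mathcal N(0,1).$$

The choices $h=n^{-1/(2\beta+d)}/\log n$ and $b=n^{-1/(d+2)}\log n$ satisfy these conditions if $d\ge2$ and $s>1+d/2$, or if $d=1$ and $s\ge3$. The procedure does not use $\gamma$.

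For $d\ge3$, the first step drops out of the expansion uniformly over the class. For $d\le2$, the standard error accounts for it whether or not it is negligible.

## 6 Conclusion

Structural distributions in triangular models can be estimated at polynomial rates without continuity in the control variable. Under our assumptions, a generated control slows convergence only when there is a single treatment, and (4) says exactly when it does not.

The results concern a fixed dose, as many instruments as treatments, and no additional covariates. Apart from Theorem 4, we do not determine the rate for $s<1+d/2$, or for $s\le d+2$ in the nonseparable model. The confidence intervals are pointwise in $y$.

# Appendix

Let $\mathbb E_Z$ denote expectation given all the instruments. Write $\bar g=\mathbb E_Z\hat g$, and let $J,\bar J,\hat J$ be the Jacobian determinants of $g,\bar g,\hat g$. Section A constructs a smooth approximation $\Psi_y(g(z))$ to the reduced form. The proof of Theorem 2 rests on the decomposition $\hat F(y)-F_{Y(t)}(y)=S_1+S_2+B_1+B_2$, where
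$$S_1=\int(\hat\psi_y-\mathbb E_Z\hat\psi_y)\hat J,\qquad S_2=\int\Psi_y(g)(\hat J-\bar J),$$
$$B_1=\int\{\mathbb E_Z\hat\psi_y-\Psi_y(g)\}\hat J,\qquad B_2=\int\Psi_y(g)\bar J-F_{Y(t)}(y).$$

## A Preliminaries

Throughout, $n$ is large, $\lambda=\max\{h,b\}$ and $\tau=(nb^{d+2})^{-1/2}$. In every application $\ell\le\min\{h,b\}$. For a signed measure $\mu$ on $[0,1]$, write $\mu_y=\mu([0,y])$ and $\|\mu\|=\|\mu\|_{\rm TV}$.

**Lemma A.1 (Design).** *On an event $E_n$ determined by the instruments, with probability at least $1-C/n$, the following hold in every fold. We have $\sum_i|w_i|\le C$ and $\int|w_i|\le C/n$. Moreover, for all $\varphi$ and $H$,*
$$\Big|\sum_iw_i(z)\varphi(Z_i)-\varphi(z)\Big|\le C\ell^s\|\varphi\|_{\mathcal H^s},\qquad \sum_i\Big(\int|w_iH|\Big)^2\le\frac Cn\int H^2. \tag{A.1}$$

*Proof.* In a given cube, let $p(z)$ be the vector of monomials rescaled to the unit cube. Let $\hat\Sigma=(n\ell^d)^{-1}\sum p(Z_i)p(Z_i)'$, summing over the fold's observations in that cube. The eigenvalues of $\mathbb E\hat\Sigma$ lie between positive constants.

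By Bernstein's inequality, the same holds for $\hat\Sigma$, and the cube contains at most $Cn\ell^d$ points, except with probability $Ce^{-c(\log n)^2}$. Take a union bound over cubes and folds. On the resulting event,
$$w_i(z)=(n\ell^d)^{-1}p(z)'\hat\Sigma^{-1}p(Z_i)$$
on the cube containing $Z_i$, so $|w_i|\le C/(n\ell^d)$ there, and $w_i=0$ elsewhere. Polynomial reproduction and Taylor's theorem give the first inequality in (A.1). Cauchy–Schwarz on each cube gives the second. ∎

We work on $E_n$. Its complement adds at most $C/n$ to the risk.

**Lemma A.2 (Maximal inequality).** *For independent random signed measures $\xi_i$ on $[0,1]$,*
$$\mathbb E\sup_y\Big|\sum_i(\xi_i-\mathbb E\xi_i)_y\Big|\le4\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{1/2}.$$

*Proof.* Symmetrization with independent random signs costs a factor two. Given the $\xi_i$, draw $x_i$ independently from $|\xi_i|/\|\xi_i\|$, omitting zero measures. Let $\varsigma_i$ be the value of $d\xi_i/d|\xi_i|$ at $x_i$. Then $(\xi_i)_y$ is the conditional mean of $\|\xi_i\|\varsigma_i\mathbf 1\{x_i\le y\}$.

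By Jensen's inequality, it suffices to bound the symmetrized sum of these variables. After ordering the $x_i$, its supremum is at most the largest absolute partial sum of a martingale. Doob's inequality gives the remaining factor two. ∎

Let $\tilde Q(\cdot,v)=K_h*Q(\cdot,v)$, and define the measure-valued functions
$$\Theta(x,v)=K_h(x-t)\tilde Q(x,v),\qquad \Psi(r)=\int\Theta(r+v,v)\,dv.$$

**Lemma A.3 (Reduced form).** *The function $\Psi$ is supported within distance $h$ of $t-\mathcal V$. For each fixed $k\ge1$,*
$$\|\Psi(r)\|\le C,\qquad\|\Psi(r)-\Psi(r')\|\le C|r-r'|^\gamma,\qquad\|D^k\Psi(r)\|\le Ch^{\gamma-k}. \tag{A.2}$$
*Uniformly in $y$ and $z$,*
$$\int\Psi_y=F_{Y(t)}(y)+O(h^\beta),\qquad|\mathbb E_Z\hat\psi_y-\Psi_y(g)|\le C\delta_n,\quad\delta_n=h^\beta+(\ell/h)^s. \tag{A.3}$$

*Proof.* Write $\Psi(r)=\int K_h(x-t)\tilde Q(x,x-r)\,dx$. This gives the support and the first two bounds.

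For the third, $D^k\Psi(r)=\int(D_x^k\Theta)(r+v,v)\,dv$. This integral vanishes if the second argument is frozen at $v_0=t-r$, because $\Theta(\cdot,v_0)$ has compact support. The difference between the two integrands is supported on $|v-v_0|\le h$ and has norm at most $Ch^{-d-k+\gamma}$.

The moment conditions on $K$ give $|\tilde Q_y-Q_y|\le Ch^\beta f_V(v)$. Hence
$$\int\Psi_y=\iint K_h(x-t)\tilde Q_y(x,v)\,dx\,dv=F_{Y(t)}(y)+O(h^\beta).$$
By independence,
$$\mathbb E[R_i(y)|Z_i=z]=\int K_h(g(z)+v-t)Q_y(g(z)+v,v)\,dv,$$
which is within $Ch^\beta$ of $\Psi_y(g(z))$. Finally, the chain rule and (A.2) give $\|\Psi_y(g)\|_{\mathcal H^s}\le Ch^{-s}$. Apply (A.1). ∎

When $s\ge1+d/2$ and $nh^d\ge n^c$,
$$(\ell/h)^s\le C\{(\log n)^2/(nh^d)\}^{1/2+1/d}=o\big((nh^d)^{-1/2}\big). \tag{A.4}$$

**The boundary.** Since $g$ is Lipschitz, there is a constant $\rho>0$ such that $|g(z)+v-t|\ge1/(2L)$ whenever $v\in\mathcal V$ and $z$ is within $3\rho$ of $\partial\mathcal Z$. Thus $\hat\psi_y$, $\mathbb E_Z\hat\psi_y$ and $\Psi_y(g)$ vanish within $2\rho$ of the boundary. We may therefore take the integrals in the decomposition over $\mathcal Z'=[\rho,1-\rho]^d$.

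Excision and homotopy invariance of the degree, together with (5), give
$$\int_{\mathcal Z'}\Phi(\tilde g)\det D\tilde g=\int\Phi. \tag{A.5}$$
This holds for every continuously differentiable $\tilde g$ with $\sup_{\mathcal Z'}|\tilde g-g|<1/(4L)$, and every continuous $\Phi$ supported within $1/(4L)$ of $t-\mathcal V$.

**The first stage.** Put $e_j=\hat g_j-\bar g_j=\sum_{l\in I_j}V_{lj}K_b*w_l$. On $\mathcal Z'$, (A.1) and the moment conditions give
$$|\bar g-g|\le Cb^s,\qquad|D\bar g-Dg|\le Cb^{s-1},\qquad\mathbb E_Z|\nabla e_j|^2\le\frac Cn\int|\nabla K_b|^2\le C\tau^2. \tag{A.6}$$
The rows of $D\hat g$ are conditionally independent. Consequently, when $\tau\le1$, every minor formed from rows $\nabla\hat g_j$ or $\nabla\bar g_j$ with distinct indices has bounded second moment. Its mean squared distance from the corresponding minor of $D\bar g$ is at most $C\tau^2$.

## B Upper Bounds

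### B.1 Proof of Theorem 2

**The term $S_1$.** We have
$$S_1=\sum_{i\in I_0}\hat A_i\{R_i(y)-\mathbb E_ZR_i(y)\},$$
where we may take $\hat A_i=\int_{\mathcal Z'}w_i\hat J$. By (A.1), $\mathbb E_Z\sum\hat A_i^2\le C/n$. Also $\mathbb E_ZK_h(T_i-t)^2\le Ch^{-d}$. Apply Lemma A.2 conditionally on folds $1,\dots,d$ to obtain
$$\mathbb E_Z\sup_y|S_1|\le C(nh^d)^{-1/2}.$$

**The term $S_2$.** Replacing one row at a time gives
$$\hat J-\bar J=\sum_jM_j\cdot\nabla e_j.$$
Here $M_j$ is the $j$th cofactor row of the derivative of $(\bar g_1,\dots,\bar g_j,\hat g_{j+1},\dots,\hat g_d)$, with $M_1=1$ if $d=1$. It is conditionally independent of fold $j$ and has bounded second moment. Each cofactor row of the derivative of a smooth map has zero divergence, by the Piola identity (Evans, 2010, Section 8.1.4). So $\operatorname{div}M_j=0$.

By Fubini's theorem,
$$S_2=\sum_j\sum_{l\in I_j}V_{lj}\int w_l\,(H_j)_y,\qquad H_j(z')=\int\Psi(g(z))\,M_j(z)\cdot\nabla K_b(z-z')\,dz.$$
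If $H_j(z')\ne0$, the ball of radius $b$ around $z'$ lies in $\mathcal Z'$. Since $\operatorname{div}M_j=0$, we may then subtract $\Psi(g(z'))$ from $\Psi(g(z))$ in the integral. By (A.2), on that ball
$$\|\Psi(g(z))-\Psi(g(z'))\|\le C\min\{bh^{\gamma-1},b^\gamma\}=Cb\lambda^{\gamma-1}.$$
Since $\int|\nabla K_b|=C/b$, Minkowski's inequality gives
$$\mathbb E_Z\|H_j(z')\|^2\le C\lambda^{2\gamma-2}\sup_{z\in\mathcal Z'}\mathbb E_Z|M_j(z)|^2. \tag{B.1}$$
Apply Lemma A.2 to fold $j$, conditionally on the other folds, and use (A.1). This yields
$$\mathbb E_Z\sup_y|S_2|\le Cn^{-1/2}\lambda^{\gamma-1}.$$

**The term $B_1$.** By (A.3), $\mathbb E_Z\sup_y|B_1|\le C\delta_n$.

**The term $B_2$.** Put $\Psi^*=\Psi$ if $b\le h$, and $\Psi^*=K_b*\Psi$ otherwise. Then $\int\Psi^*=\int\Psi$, and (A.2) gives
$$\|D\Psi^*\|\le C\lambda^{\gamma-1},\qquad\|\Psi-\Psi^*\|\le Cb\lambda^{\gamma-1}.$$
By (A.5), $\int(\Psi_y-\Psi_y^*)(g)J=0$ and $\int\Psi_y^*(\bar g)\bar J=\int\Psi_y$. Therefore
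$$\int\Psi_y(g)\bar J-\int\Psi_y=\int(\Psi_y-\Psi_y^*)(g)(\bar J-J)+\int\{\Psi_y^*(g)-\Psi_y^*(\bar g)\}\bar J.$$
Both terms are $O(b^s\lambda^{\gamma-1})$ by (A.6). Hence $\sup_y|B_2|\le C(h^\beta+b^s\lambda^{\gamma-1})$.

Adding the four bounds and using (A.4) completes the proof. For the mean version, replace the measure $Q$ by the scalar $f_Vm$, and Lemma A.2 by a variance bound. ∎

### B.2 Upper bounds in Theorems 1 and 3

If $g$ is known, use $J$ in Step 3. Then $S_2=0$, and $B_2=O(h^\beta)$ by (A.5). Take $h=n^{-1/(2\beta+d)}$.

For Theorem 3, the choice $b=n^{-1/(2s)}$ gives $b^s=n^{-1/2}$ and $nb^{d+2}\ge1$. Since $h\ge n^{-1/(2\beta+d)}$, the first two terms of Theorem 2 are at most $r_n$.

Next, $\lambda\ge n^{-1/(2\kappa)}$. This follows from the choice of $b$ when $\kappa=s$, and from the choice of $h$ when $\kappa=\beta+1-\gamma$. Hence $n^{-1/2}\lambda^{\gamma-1}\le r_n$.

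Finally, the oracle term dominates in (3) exactly when $(1-\gamma)(2\beta+d)\le d\kappa$. This means that $\gamma\ge1-d/2$ or $sd\ge(1-\gamma)(2\beta+d)$, which is (4). ∎

### B.3 Upper bound in Theorem 4

Here $\tau^2=1/h$, $\delta_n=h^\beta+\ell/h$ and $nb^2\ge1$. Put $q=K_b*\mathbb E_Z\hat\psi$. The estimator equals
$$\int\{K_b*(\hat\psi-\mathbb E_Z\hat\psi)\}\hat g'-\int q'e_1+\int q\bar g'.$$
By (A.1), (A.6) and Young's inequality, the first term has second moment at most $C(1+\tau^2)/(nh)\le C/(nh^2)$.

By (A.2) and (A.3), $|q'|\le C(h^{-1}+\delta_n/b)$. So the second term has second moment at most $C\{(nh^2)^{-1}+\delta_n^2\}$.

For the third term, expand $\Psi(g(z'))$ around $(K_b*g)(z)$ inside the convolution. The linear term integrates to zero, and the remainder is $O(b^2/h^2)$. Since $|\bar g-K_b*g|\le C\ell$,
$$q=\Psi(\bar g)+O(\delta_n+b^2/h^2).$$
By (A.5) and $|\bar g'|\le C$, the third term is $\mathbb E[Y(t)]+O(\delta_n+b^2/h^2)$.

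Finally, $b^2/h^2=(nh^2)^{-2/3}$, $\ell/h\le(nh^2)^{-1/2}$ and $h^\beta=(nh^2)^{-1/2}$. ∎

## C Lower Bounds

We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2 and Section 2.4). If two laws of one observation have squared Hellinger distance $O(1/n)$, the minimax risk is at least a constant times the distance between their targets.

**A family of models.** Translate the dose so that $t=0$. Let $Z$ be uniform, and let $g_j^{(0)}(z)=4z_j-2$. Let the $V_j$ be independent with density $f_0$ and distribution function $F_0$. We take $\sqrt{f_0}$ infinitely differentiable, even, and positive exactly on $(-1,1)$. Put
$$Y(x)=m(x,V)+U,\qquad|m-\tfrac12|\le\tfrac14,$$
where $U$ is independent of $(Z,V)$. Its density has an infinitely differentiable square root supported in $[-\frac14,\frac14]$.

Because $Y(0)\in[0,1]$, the supremum distance between two distribution functions is at least the distance between their means. It suffices to separate the means.

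**The oracle term.** Keep $g=g^{(0)}$ and let $h=n^{-1/(2\beta+d)}$. Compare $m=\frac12$ with $m=\frac12+\frac14h^\beta\zeta(x/h)$, where $\zeta$ is a smooth bump with $0\le\zeta\le\zeta(0)=1$.

Both models belong to the class. The density of $T$ is bounded, so the squared Hellinger distance is at most $Ch^{2\beta+d}=C/n$. The means differ by $h^\beta/4$. This also completes the proof of Theorem 1.

**The generated regressor term.** Set
$$A=n^{-1/2},\qquad\delta=n^{-1/(2\kappa)},\qquad a=A/\delta,\qquad\theta=\delta^\gamma/4.$$
In all the theorems $\kappa>1$, so $a\to0$. The definition of $\kappa$ gives
$$A\le\delta^s,\qquad\theta a\le\delta^\beta. \tag{C.1}$$

Let $\Gamma$ be the inverse of $r\mapsto r-A\sin(r/\delta)$. Define $g^{(1)}$ by $g_1^{(1)}=\Gamma(g_1^{(0)})$, leaving the other coordinates unchanged. Pair $g^{(k)}$ with $m^{(k)}$, where
$$m^{(0)}(x,v)=\tfrac12+\theta\cos\frac{v_1}{\delta},\qquad m^{(1)}(x,v)=\tfrac12+\theta\cos\Big(\frac{v_1}{\delta}+a\sin\frac{x_1-v_1}{\delta}\Big).$$
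In model 0 the treatment has no effect on anyone.

*Membership.* Write $\Gamma(r)=\delta\Gamma_a(r/\delta)$, where $\Gamma_a$ inverts $u\mapsto u-a\sin u$. The function $\Gamma_a(u)-u$ is smooth in $(a,u)$ for $|a|\le\frac12$, periodic in $u$, and zero at $a=0$. Each of its $u$-derivatives is therefore $O(a)$. Hence
$$\|g^{(1)}-g^{(0)}\|_{\mathcal H^s}\le CA\delta^{-s}\le C.$$
Since $|g^{(1)}-g^{(0)}|\le A$, the sufficient condition for Assumption 2 holds in both models.

The $k$th $x$-derivatives of $m^{(1)}-m^{(0)}$ are $O(\theta a\delta^{-k})$ for each $k\ge0$. By (C.1), the response curves lie in a fixed $\beta$-Hölder ball. Composition with the smooth distribution function of $U$ gives Assumption 3(i).

As functions of $v$, both $m^{(k)}-\frac12$ are $O(\theta)$ with gradient $O(\theta/\delta)$. Their $\gamma$-Hölder constants are thus bounded. The law of $U$ is Lipschitz under translation in total variation, and $f_V$ is Lipschitz, so Assumption 3(ii) follows.

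*Closeness.* If $v=x-g^{(1)}(z)$, then
$$x_1-g_1^{(0)}(z)=v_1+A\sin\{(x_1-v_1)/\delta\}.$$
Consequently, for all $x$ and $z$,
$$m^{(1)}\big(x,x-g^{(1)}(z)\big)=m^{(0)}\big(x,x-g^{(0)}(z)\big).$$
The conditional law of $Y$ given $(T,Z)$ is thus the same in the two models. The conditional laws of $T$ given $Z$ differ by a translation of at most $A$. So the squared Hellinger distance is at most $A^2\int\{(\sqrt{f_0})'\}^2=C/n$.

*Separation.* We have $\cos(u-a\sin u)-\cos u=a\sin^2u+O(a^2)$. By the Riemann–Lebesgue lemma,
$$\int\{m^{(1)}(0,v)-m^{(0)}(0,v)\}f_V(v)\,dv=\theta a\{\tfrac12+o(1)\}.$$
Since $\theta a=\frac14n^{-(\kappa-1+\gamma)/(2\kappa)}$, this proves the lower bounds in Theorems 3 and 4.

**Theorem 5.** Take $\gamma=0$ and use $F_0(V_j)$ as the uniform controls. Then $P_j(x,z)=F_0(x-g_j(z))$, and all the models above satisfy Assumption 4 for large $L$. In both separation arguments, $f_V(v)$ is multiplied by $\pi(F_0(v_1),\dots,F_0(v_d))$. This multiplies the leading constant by $\int\pi>0$. ∎

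## D Upper Bound in Theorem 5

Define $Q$ and $\Theta$ as before, using the uniform controls. By the implicit function theorem, $G$ has bounded $\mathcal H^s$ norm on $\mathcal Z\times\mathcal V^*$. Since $\partial_xP_j\le L$, the set $\{v:|G(z,v)-t|\le Ch\}$ has volume $O(h^d)$ for each $z$. By Assumption 4(iii), $\Theta(G(z,v),v)$ vanishes for $v\in\mathcal V^*$ and $z$ in a fixed neighborhood of $\partial\mathcal Z$.

**First-stage error.** Write
$$\Delta_j=\hat P_j-P_j=\bar\Delta_j+\sum_{l\in I_j}\Delta_{jl},$$
where $\bar\Delta_j=\mathbb E_Z\Delta_j$ and $\Delta_{jl}$ is the centered contribution of observation $l$. All bounds below are on $[t_j-1,t_j+1]\times[b,1-b]^d$. As in (A.6), $|\bar\Delta_j|\le Cb^s$ and $|\nabla\bar\Delta_j|\le Cb^{s-1}$. For each fixed $k$, Lemma A.1 gives
$$\sum_l\sup_x|D^k\Delta_{jl}(x,z)|^2\le\frac{Cb^{-2k}}{nb^d},\qquad\int\sup_x|D^k\Delta_{jl}|\,dz\le\frac{Cb^{-k}}n. \tag{D.1}$$
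Both follow from the deterministic bound $|D^k\Delta_{jl}(x,z)|\le Cb^{-k-d}\int_{|z'-z|\le b}|w_l|$.

Apply Hoeffding's inequality on a polynomially fine grid, using the next derivative to interpolate. With conditional probability at least $1-1/n$,
$$\Big|D^k\sum_l\Delta_{jl}\Big|\le Cb^{1-k}\tau\sqrt{\log n},\qquad0\le k\le\lceil s\rceil+1.$$
Since $s>d+2$, we have $\tau^2\log n=o(n^{-1/2})$. Also $b^{s-1}\le\tau$. On this event, therefore,
$$|\Delta_j|+|\nabla\Delta_j|=o(n^{-1/4}),\qquad|D^k\hat P_j|\le Cb^{1-k}\quad(1\le k\le\lceil s\rceil+1). \tag{D.2}$$
At doses near $t$, the weight $\hat W$ then vanishes unless the true control lies in $\mathcal V^*$. There its denominators exceed $1/(2L)$, and its derivatives of order $k\le\lceil s\rceil$ are $O(b^{-k})$. The complementary event contributes at most $1/n$ to the risk.

**Reduction to an integral.** Condition on the instruments and the first-stage folds. By Lemma A.2, the centered estimator has expected supremum $O((nh^d)^{-1/2})$. Its conditional mean is $\sum_ia_i\varphi_y(Z_i)+O(h^\beta)$, where
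$$\varphi_y(z)=\int_{\mathcal V^*}\hat W(G(z,v),z)\,\Theta_y(G(z,v),v)\,dv.$$
The chain rule and the volume bound give $\|\varphi_y\|_{\mathcal H^s}\le C\min\{h,b\}^{-s}$. By (A.1), replacing the sum with $\int\varphi_y$ costs $O((\ell/h)^s+(\ell/b)^s)$. This is $o((nh^d)^{-1/2})$, by (A.4) and because $(\ell/b)^s=\ell^s\sqrt n=o(n^{-1/2})$.

**Linearization.** Let $\Delta_j^v(z)=\Delta_j(G_j(z,v_j),z)$. Since $\nabla_zG_j=-\nabla_zP_j/\partial_xP_j$, at $x=G_j(z,v_j)$ we have exactly
$$-\frac{\nabla_z\hat P_j}{\partial_x\hat P_j}=\nabla_zG_j-\frac{\nabla\Delta_j^v}{\partial_x\hat P_j}.$$
Let $J_G=\det D_zG$, and let $N_j$ be the cofactor rows of $D_zG$. By (D.2) and $1/\partial_xP_j=\partial_vG_j$,
$$\hat W(G,z)=\pi(v)J_G+\Lambda[\Delta]+o(n^{-1/2}),$$
$$\Lambda[\Delta]=\sum_j\big\{\partial_j\pi(v)J_G\Delta_j^v-\pi(v)\,\partial_vG_j\;N_j\cdot\nabla\Delta_j^v\big\}.$$
Applying (5) for each $v$, the leading term contributes
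$$\iint\pi(v)\Theta_y(x,v)\,dx\,dv=F^\pi_{Y(t)}(y)+O(h^\beta).$$

**The linear term.** Define the signed measure $\mathcal L[\Delta]=\iint\Theta(G,v)\Lambda[\Delta]\,dv\,dz$. For any continuously differentiable $\Delta$,
$$\|\mathcal L[\Delta]\|\le C\min\Big\{\int\sup_x(|\Delta|+|\nabla\Delta|)\,dz,\ \ \frac1h\int\sup_x|\Delta|\,dz\Big\}. \tag{D.3}$$
The first bound follows from $\int\|\Theta(G,v)\|\,dv\le C$. For the second, integrate by parts in $z$ with $v$ fixed. The coefficients $\partial_vG_j\,N_j$ have bounded $z$-derivatives, and $\int\|\nabla_z\Theta(G,v)\|\,dv\le C/h$. No derivative of $Q$ in $v$ appears.

By (D.3), the bias $\bar\Delta$ contributes at most $Cb^s/\lambda$. By (D.1) and (D.3), each $\Delta_{jl}$ contributes a centered measure of norm at most $C/(n\lambda)$. These measures are independent given the instruments, so Lemma A.2 gives
$$\mathbb E_Z\sup_y|\mathcal L[\Delta]_y|\le Cn^{-1/2}/\lambda.$$
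The total risk is at most $C\{h^\beta+(nh^d)^{-1/2}+n^{-1/2}/\lambda\}$. Section B.2 shows that this is $O(r_n)$. ∎

## E Proof of Theorem 6

Put $\nu=(nh^d)^{-1/2}$, and note that now $\tau\to0$. Let $\bar M_j$ and $\hat M_j$ be the cofactor rows of $D\bar g$ and $D\hat g$. For $i\in I_0$ and $l\in I_j$, define
$$\bar A_i=\int_{\mathcal Z'}w_i\bar J,\qquad\bar c_l(y)=\int\Psi_y(g)\,\bar M_j\cdot\nabla(K_b*w_l). \tag{E.1}$$

**Expansion.** By Section B.1 and the bandwidth conditions, $B_1$ and $B_2$ are uniformly $o_p(\nu)$. Replacing $\hat J$ by $\bar J$ in $S_1$ costs $O_p(\tau\nu)$.

Replacing $M_j$ by $\bar M_j$ in $S_2$ costs nothing when $d=1$. When $d\ge2$, their difference is divergence-free and has second moment $O(\tau^2)$. By (B.1), the cost is $O_p(\tau n^{-1/2}/h)=o_p(\nu)$. The same bound (B.1), applied to $\bar M_j$, gives the stated order of the second sum. This proves (i).

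**Nondegeneracy.** Fix $y$ and suppress it. With $\omega_j^2=\operatorname{Var}(V_j)$, the conditional variance of the two sums is
$$\sigma^2=\sum_i\bar A_i^2\operatorname{Var}_Z(R_i)+\sum_j\omega_j^2\sum_{l\in I_j}\bar c_l^2.$$
Let $R_i^\circ\ge0$ be $R_i$ with $K$ replaced by $K^2/\int K^2$. Repeat the bias calculations of Sections A and B.1 with this kernel in place of the factor $K_h(x-t)$. Only its higher moment conditions are lost, so $\sum_i\bar A_i\mathbb E_ZR_i^\circ=F_{Y(t)}(y)+o(1)$.

Since $\mathbb E_ZR_i^\circ\le C$, Cauchy–Schwarz gives
$$F_{Y(t)}(y)^2+o(1)\le Cn\sum_i\bar A_i^2\mathbb E_ZR_i^\circ\le Cnh^d\sum_i\bar A_i^2\mathbb E_ZR_i^2.$$
Also $\sum_i\bar A_i^2(\mathbb E_ZR_i)^2\le C/n=o(\nu^2)$. Hence $\sigma\ge c\nu$.

**Normality.** We have $|\bar A_iR_i|\le C/(nh^d)$. The argument for (B.1) gives $|\bar c_l|\le C/(nh)$. Every summand is thus $O(\nu^2)=o(\sigma)$, and Lindeberg's theorem applies conditionally on the instruments.

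**Variance estimation.** We have
$$\mathbb E_Z\sum_i(\hat A_i-\bar A_i)^2R_i^2\le C\tau^2\nu^2,\qquad\operatorname{Var}_Z\Big(\sum_i\bar A_i^2R_i^2\Big)\le C\nu^6.$$
So the first parts of $\hat\sigma^2$ and $\sigma^2$ differ by $o_p(\nu^2)$.

Next, $\hat c_l-\bar c_l=\int w_l\tilde H_j$, where
$$\tilde H_j(z')=\int\Big\{(\hat\psi-\mathbb E_Z\hat\psi)\hat M_j+(\mathbb E_Z\hat\psi-\Psi_y(g))\hat M_j+\Psi_y(g)(\hat M_j-\bar M_j)\Big\}\cdot\nabla K_b(z-z')\,dz.$$
We bound the second moments of the three terms.

- By (A.1), the first is at most $Ch^{-d}\tau^2$.
- By (A.3), the second is at most $C\delta_n^2/b^2$, which is $o(h^{-d})$ because $\delta_n=o(\nu)$ and $nb^2\ge1$.
- The third is zero for $d=1$, and at most $C\tau^2h^{-2}$ for $d\ge2$ by (B.1).

All three are $o(h^{-d})$. By (A.1), $\mathbb E_Z\sum_l(\hat c_l-\bar c_l)^2=o(\nu^2)$.

Finally, the cube-by-cube regression is a projection of rank $O(\ell^{-d})=o(n)$ with approximation error $O(\ell^s)$. Hence $\hat\omega_j^2-\omega_j^2\to0$ in probability. Assumption 1(iii) bounds $\omega_j^2$ away from zero. The triangle inequality now gives $\hat\sigma/\sigma\to1$ in probability, which proves (ii). ∎
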